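# Sharp Smoothness Requirements for Efficient Calibration Weighting with Local Bases

Claude

*Autonomous unpublished manuscript*

**Summary**. Calibration estimators of the average treatment effect are known to be efficient, for a wide class of distances, when the propensity score and the outcome regressions are very smooth. We determine how far this conclusion extends for local bases. Let these functions have Hölder smoothness $s$ and $t$ respectively in $r$ covariates, whose density is bounded above and below. We find the exact order of the worst-case bias for every smooth distance and every stable local basis that contains the affine functions and has the usual approximation order, provided that the number $K$ of balanced functions and the sample size $N$ satisfy $K\to\infty$ and $K\log N=o(N)$. Splines, wavelets and piecewise polynomials are covered. Empirical likelihood can be made efficient uniformly over the Hölder class if and only if $3s+4t>2r$ and $s+2t>r-1$. For any fixed distance not equivalent to it, including exponential tilting, the condition is $s+2t>r$. Varying the distance smoothly with the sample size cannot improve on empirical likelihood. Thus, on these bases, empirical likelihood is the best member of the class, but it does not reach the information limit $s+t>r/2$.

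*Keywords*: Calibration; Empirical likelihood; Higher-order bias; Lower bound; Sieve estimator.

## 1. Introduction

Calibration removes confounding by reweighting each treatment group until selected covariate moments agree with those of the full sample. Among the weights that achieve this, one picks those nearest to uniform in a chosen distance. Entropy balancing (Hainmueller; 2012), empirical likelihood and generalized regression (Deville and Särndal; 1992) correspond to different distances.

Chan et al. (2016) proved that all of these estimators attain the efficiency bound of Hahn (1998). With $r$ covariates, they required $s>13r$ derivatives of the propensity score, $t>3r/2$ derivatives of the outcome regressions, and $K=O(N^\nu)$ moments with $\nu<1/11$. Under such conditions the distance is immaterial to first order. In their closing section they left open the higher-order bias and the question of an optimal distance. They noted that the fixed-dimensional theory of Newey and Smith (2004), which favours empirical likelihood, does not apply.

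The benchmark for any improvement is known. No estimator converges uniformly at the rate $N^{-1/2}$ when $s+t<r/2$ (Robins et al.; 2009). When $s+t>r/2$, higher-order influence functions give efficiency without smoothness of the covariate density (Liu et al.; 2017).

Further sufficient conditions for balancing estimators have been given by Wang and Zubizarreta (2020) and Fan et al. (2023), among others. The quadratic distance gives least squares imputation, for which the recent conditions of Han and Ding (2026) amount to $s+t>r$ on splines. The work closest to ours is Newey and Robins (2018). Up to logarithms, they bound the remainder of a cross-fitted spline plug-in estimator by terms that include $K^{-t/r}(K/N)$. They improve this term to $K^{-t/r}(K/N)^2$ with a doubly robust estimator based on three subsamples. These are upper bounds for estimators built from linear fits. McGrath and Mukherjee (2022) prove lower bounds for particular wavelet estimators of a different functional.

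We answer both questions of Chan et al. (2016) for local bases. Write $h$ for the mesh of the basis, so that $K\asymp h^{-r}$, and $n=Nh^r$ for the sample size per cell. Under the assumptions of Section 2, the worst-case bias has the exact order

$$
h^{t}\left(h^{s}+\frac{\bar c}{n}+\frac{h}{n}+\frac{1}{n^{2}}\right).\tag{1}
$$

The distance enters only through an explicit number $\bar c\ge0$, which vanishes precisely for empirical likelihood. Three conclusions follow.

First, there is an open set of smoothness levels on which empirical likelihood is uniformly efficient and no inequivalent fixed distance is, however $K$ is chosen. Second, for $s\le2$ empirical likelihood matches the bias order of the three-sample estimator of Newey and Robins (2018), with no sample splitting and no outcome regression. Third, the terms $h/n$ and $1/n^2$ cannot be removed by any admissible distance or basis. The term $h/n$ is caused by the gradient of the propensity score, and has no counterpart under complete randomization.

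The cancellation at order $1/n$ is the sieve analogue of the one found by Newey and Smith (2004). The proofs also use leave-one-out expansions and the decay of inverses of band matrices (Demko et al.; 1984). The new step is an algebraic argument. Any further cancellation would produce a finite-dimensional function space that contains the constants and is closed under multiplication by a coordinate.

Section 2 describes the estimators and gives the upper bound. Section 3 gives the lower bound and the resulting smoothness thresholds. Section 4 discusses the scope of the results. The proofs are in Appendices A and B.

## 2. Point estimation

### 2.1. Notation and model

We observe $N$ independent copies of $(T,X,Y)$, where $T\in\{0,1\}$ and $Y=TY(1)+(1-T)Y(0)$. Put $\pi(x)=\mathbb P(T=1\mid X=x)$ and $m_j(x)=\mathbb E[Y(j)\mid X=x]$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$, whose efficient influence function is

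$$
\varphi_{\rm eff}=m_1(X)-m_0(X)-\tau+\frac{T\{Y-m_1(X)\}}{\pi(X)}-\frac{(1-T)\{Y-m_0(X)\}}{1-\pi(X)} .
$$

Sample averages are denoted by $\mathbb P_N$. Let $\underline t$ be the largest integer strictly below $t$. The Hölder norm $\|g\|_t$ is the maximum of the supremum norms of the derivatives of $g$ of order at most $\underline t$ and the $(t-\underline t)$-Hölder constants of those of order $\underline t$. The numbers $s,t>0$ and $r\ge1$ are fixed.

Assumption 1. *The treatment $T$ is independent of $(Y(0),Y(1))$ given $X$, and $X$ has a density $f$ on $[0,1]^r$ with $1/2\le f\le2$. Moreover $1/4\le\pi\le3/4$, $\|\pi\|_s\le1$, $\|m_j\|_t\le1$ and $\operatorname{Var}(Y(j)\mid X)\le1$ for $j=0,1$.*

Let $\mathcal P$ be the set of laws satisfying Assumption 1. We call $\hat\tau$ *uniformly efficient* if $\hat\tau-\tau-\mathbb P_N\varphi_{\rm eff}=o_p(N^{-1/2})$ uniformly over $\mathcal P$.

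### 2.2. The class of calibration estimators

Let $u=(u_1,\dots,u_K)^T$ be non-random functions with linear span $V$. As in Chan et al. (2016), a distance is represented by its concave dual function $\rho$, and we write $\phi=\rho'$. The treated receive the weights $\hat w_1(x)=\phi(\hat\lambda^Tu(x))$, where $\hat\lambda$ maximizes $\mathbb P_N[T\rho(\lambda^Tu)-\lambda^Tu]$. The first-order condition is exact balance:

$$
\mathbb P_N[(T\hat w_1-1)v]=0\qquad\text{for all }v\in V.\tag{2}
$$

The control weights $\hat w_0$ are defined with $1-T$ in place of $T$, and

$$
\hat\tau=\mathbb P_N[T\hat w_1Y-(1-T)\hat w_0Y].
$$

If a maximizer does not exist, $\hat\tau$ may be defined arbitrarily.

Assumption 2. *The concave function $\rho$ may depend on $N$. On a fixed compact interval $J$, the function $\phi$ and each of its derivatives are bounded uniformly in $N$, and $\phi'$ is at most a negative constant. Also $\phi(J)\supset[5/4,5]$.*

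Divide $[0,1]^r$ into cubes of side $h$, called cells. A function is *active* on a cell if it is not identically zero there.

Assumption 3 (Local basis). *There is a constant $C_0\ge1$ such that:*

*(a) At most $C_0$ of the $u_j$ are active on any cell, and the union of the cells on which $u_j$ is active has diameter at most $C_0h$. Also $|u_j|\le C_0$, and $|u_j(x)-u_j(x')|\le C_0(|x-x'|/h)^{1/C_0}$ within each cell.*

*(b) The smallest eigenvalue of $h^{-r}\int uu^T$ is at least $1/C_0$.*

*(c) The space $V$ contains the affine functions, and $\inf_{v\in V}\|g-v\|_\infty\le C_0h^{\sigma}\|g\|_\sigma$ for all $g$ and for $\sigma\in\{s,t\}$.*

Assumption 4. *We have $h\to0$ and $n/\log N\to\infty$, where $n=Nh^r$.*

Assumption 2 covers the four distances featured by Chan et al. (2016). Assumption 3 resembles the conditions used for partitioning-based series estimators by Cattaneo et al. (2020). It holds for tensor-product B-splines, piecewise polynomials and boundary-corrected Daubechies scaling functions of sufficiently high order. It does not require the same functions to be used in different cells. Assumption 4 says that $K\to\infty$ and $K\log N=o(N)$.

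The feature of the distance that matters is

$$
c(p)=\frac{\phi(v)\phi''(v)}{2\phi'(v)^2}-1\quad\text{at }v=\phi^{-1}(1/p),\qquad \bar c=\max_{1/4\le p\le3/4}|c(p)|.
$$

Since $(1/\phi)''=(2\phi'^2-\phi\phi'')/\phi^3$, we have $\bar c=0$ exactly when $1/\phi$ is affine on the relevant range. This is empirical likelihood up to an affine change of the index, and we then call the distance *equivalent to empirical likelihood*.

**Table 1.** The coefficient $c(p)$ for four distances.

| Distance | $\rho(v)$ | $c(p)$ |
|---|---|---|
| Empirical likelihood | $\log(1+v)$ | $0$ |
| Exponential tilting | $-e^{-v}$ | $-1/2$ |
| Quadratic | $-(1-v)^2/2$ | $-1$ |
| Inverse logistic | $v-e^{-v}$ | $(2p-1)/(2-2p)$ |

### 2.3. Large sample properties

Define

$$
\Delta_N=\frac{\bar c+h}{n}+\frac1{n^2}.
$$

Theorem 1. *Under Assumptions 1–4 there are non-random numbers $B_N(P)$, depending on the law $P$ only through $(f,\pi,m_0,m_1)$, such that*

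*(a) $\hat\tau-\tau=\mathbb P_N\varphi_{\rm eff}+B_N(P)+o_p(N^{-1/2})$ uniformly over $P\in\mathcal P$;*

*(b) $\sup_{P\in\mathcal P}|B_N(P)|=O\{h^t(h^s+\Delta_N)\}$.*

By part (a), $\hat\tau$ is uniformly efficient if and only if $\sup_P|B_N(P)|=o(N^{-1/2})$. Along any sequence of laws with $\sqrt N|B_N|\to\infty$, the error $\sqrt N|\hat\tau-\tau|$ diverges in probability.

## 3. A lower bound for the whole class

### 3.1. The exact thresholds

Theorem 2. *Under Assumptions 1–4,*

$$
\liminf_{N\to\infty}\ \frac{\sup_{P\in\mathcal P}|B_N(P)|}{h^t(h^s+\Delta_N)}>0 .
$$

*Suppose in addition that, for a fixed $d\ge1$, each $u_j$ is on each cell a polynomial of degree at most $d$ in every coordinate, and that $1,x_1,\dots,x_1^d\in V$. Then the bound still holds when the supremum is restricted to laws with $f\equiv1$.*

Theorems 1 and 2 together give (1). The second assertion shows that, for splines and piecewise polynomials, the obstruction is present even with uniformly distributed covariates.

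Corollary 3. *Let Assumptions 1–4 hold with a fixed distance. Put $e=\max(s/2,\,s-1)$ if the distance is equivalent to empirical likelihood, and $e=s$ otherwise.*

*(a) If $2(s+t)>r+e$, the choice $h\asymp N^{-1/(r+e)}$ makes $\hat\tau$ uniformly efficient.*

*(b) If $2(s+t)\le r+e$, no admissible basis and mesh make $\hat\tau$ uniformly efficient. The worst-case bias is at least of order $N^{-(s+t)/(r+e)}$, and the mesh in (a) attains this order.*

*For distances that depend on $N$, the impossibility and the lower bound in (b) hold with $e=\max(s/2,\,s-1)$.*

When $s=t$, the information limit is $t>r/4$. Empirical likelihood needs exactly $t>\max\{2r/7,(r-1)/3\}$, and the other distances in Table 1 need exactly $t>r/3$. The mesh in (a) does not involve $t$, so it can be chosen without reference to the outcome.

### 3.2. Why no distance does better

Write $v_0=\phi^{-1}(1/\pi)$ for the true index, and put

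$$
w=1/\pi,\qquad \kappa=-\phi'(v_0),\qquad a=w(w-1)/\kappa,\qquad \omega=\pi\kappa f .
$$

Define the Gram matrix, kernel and leverage function associated with the weight $\omega$ by

$$
G=h^{-r}\int uu^T\omega,\qquad k(x,y)=u(x)^TG^{-1}u(y),\qquad \ell(y)=k(y,y).
$$

Lemma 2 in Appendix A shows that the bias of order $1/n$ is driven by the component orthogonal to $V$ of

$$
\Lambda(y)=c\,(w-1)\,\ell(y)+(1+c)\frac{\kappa}{w}\,h^{-r}\int k(x,y)^2\{a(x)-a(y)\}\,\omega(x)\,dx,\tag{3}
$$

where $c=c(\pi(y))$, and $w$ and $\kappa$ are evaluated at $y$.

The two terms of (3) make incompatible demands on the distance. The first vanishes when $1/\phi$ is affine. The second vanishes when $a$ is constant, as for $1/\phi(v)=1-e^{-v}$, the link under which (2) is a likelihood equation. Empirical likelihood removes the first term, but it has $a\propto1-\pi$ and so leaves a second term of order $h$.

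At the next order, the mean empirical likelihood weight contains a non-zero multiple of $\ell^2$. Lemma 3 in Appendix B shows that no local basis can absorb $\ell$, $x_1\ell$ or $\ell^2$ for all covariate densities.

## 4. Discussions

Below the smoothness assumed by Chan et al. (2016), the first-order equivalence of calibration distances eventually breaks down. On local bases, empirical likelihood then has the widest range of efficiency. Its remaining gap to $s+t>r/2$ belongs to the method, since the estimators of Liu et al. (2017) are efficient in that gap.

The lower bound has three restrictions. It is a worst-case statement, and the unfavourable law may change with $N$. It concerns exact balance on a non-random local basis, so global polynomials, data-dependent bases and approximate balance are not covered. Finally, the requirement that $V$ contain the affine functions excludes indicator bases. For these, Newey and Robins (2018) show that a plug-in estimator reaches $s+t>r/2$ when $s,t\le1$.

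## A. Expansion of the mean calibration weight

All order symbols are uniform in $P\in\mathcal P$, in the point $y$ and in basis indices. For vectors and matrices they apply entrywise. We treat the treated group and write $\hat w=\hat w_1$ and $m=m_1$. The control group is symmetric.

By Assumptions 1 and 2, $\|v_0\|_s=O(1)$, and the values of $v_0$ stay a fixed distance inside $J$. Let $\lambda_0^Tu$ be a best uniform approximation to $v_0$, and put $\delta=\|v_0-\lambda_0^Tu\|_\infty=O(h^s)$.

### A.1. Local matrices

Choose a point $y_j$ with $u_j(y_j)\ne0$, and put $d_{jl}=|y_j-y_l|/h$. Call a symmetric matrix $A$ *regular* if its eigenvalues lie between two positive constants and $A_{jl}=0$ unless $u_j$ and $u_l$ are active on a common cell. For such matrices,

$$
|(A^{-1})_{jl}|\le Ce^{-d_{jl}/C}.\tag{4}
$$

Indeed, for large $C'$ the series $A^{-1}=C'^{-1}\sum_{i\ge0}(I-A/C')^i$ converges geometrically, and its $i$th term has zero $(j,l)$ entry when $d_{jl}>2C_0i$. Only $O(1+D^r)$ indices $l$ satisfy $d_{jl}\le D$. Hence the absolute row and column sums of $A^{-1}$ are bounded.

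The matrix $G$ is regular, so

$$
|k(x,y)|\le Ce^{-|x-y|/(Ch)},\qquad h^{-r}\int k(x,y)^2\omega(x)\,dx=\ell(y).\tag{5}
$$

Let $\Pi$ be the orthogonal projection onto $V$ in $L^2(\omega)$. By (4), both the coefficients and the supremum norm of $\Pi g$ are $O(\|g\|_\infty)$.

### A.2. Existence and stability

A *local average* is a variable $n^{-1}\sum_i\{\chi(T_i,X_i)-\mathbb E\chi\}$, where $\chi$ is bounded and vanishes outside $O(1)$ cells. By Rosenthal's inequality it is $O(n^{-1/2})$ in every $L^q$. A product of three local averages has mean $O(Nh^r/n^3)=O(n^{-2})$. In particular, the entries of $Z=n^{-1}\sum_i\{T_i/\pi(X_i)-1\}u(X_i)$ are local averages.

Let $\mathcal E$ be the event that the entries of $Z$, and the local averages of all $Tu_ju_l$ and all cell indicators, are at most $\eta$ in absolute value. Here $\eta$ is a sufficiently small constant. There are $O(K)$ non-zero averages in this list. Bernstein's inequality and Assumption 4 therefore give $\mathbb P(\mathcal E^c)=O(N^{-10})$, also conditionally on $(T_1,X_1)$.

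Lemma 1. *For large $N$, on $\mathcal E$, the maximizer $\hat\lambda$ exists and is unique, $\hat\lambda^Tu$ takes values in $J$, and*

$$
|(\hat\lambda-\lambda_0)_j|\le C\sum_le^{-d_{jl}/C}|Z_l|+C\delta .
$$

*The same holds after one observation is added, deleted or replaced. Such a change moves $\hat\lambda$ by a vector whose absolute entries sum to $O(1/n)$.*

*Proof.* Put $F(\lambda)=n^{-1}\sum_i\{T_i\phi(\lambda^Tu(X_i))-1\}u(X_i)$. On $\mathcal E$, every cell contains $O(n)$ points, the matrix $n^{-1}\sum_iT_iu(X_i)u(X_i)^T$ is regular, and $F(\lambda_0)=Z+O(\delta)$.

For $\theta$ in a small fixed cube about the origin, $(\lambda_0+\theta)^Tu$ takes values in the interior of $J$. Integrating $F'$ along a segment gives

$$
F(\lambda_0+\theta)=F(\lambda_0)-A(\theta)\theta,
$$

where $A(\theta)$ is continuous in $\theta$, and is regular because $-\phi'$ lies between positive constants. For small $\eta$, the map $\theta\mapsto A(\theta)^{-1}F(\lambda_0)$ sends the cube into itself. Brouwer's theorem provides a fixed point, which is a zero of $F$ and obeys the stated bound by (4). It is the unique maximizer, since the objective is concave and has a negative definite Hessian there.

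Changing one observation moves each average by $O(1/n)$, so the same argument applies to the altered sample. Subtracting the two estimating equations shows that a regular matrix maps the difference of the solutions to a vector with $O(1)$ non-zero entries, each $O(1/n)$. Now apply (4). ∎

### A.3. The mean weight

Define the imbalance $U=\mathbb P_N[(T\hat w-1)m]$ and the function

$$
M(y)=\frac{\mathbb E[\{T_1\hat w(X_1)-1\}1_{\mathcal E}\mid X_1=y]}{\pi(y)\kappa(y)} .
$$

By symmetry in the observations and by (2),

$$
\mathbb E[U1_{\mathcal E}]=\int Mm\,\omega,\qquad \Pi M=0.\tag{6}
$$

Lemma 2. *(a) With $\Lambda$ as in (3),*

$$
M=(I-\Pi)(v_0+\Lambda/n)+O(n^{-2})+o(\delta).
$$

*(b) If $\pi\equiv p$, then on each cell*

$$
M=n^{-1}(I-\Pi)\Lambda+n^{-2}\{q\ell^2/\kappa+R+o(1)\},
$$

*where $R$ is a polynomial of degree at most three in the active functions, with bounded coefficients. The constant $q$ is a continuous function of $\phi(v_0),\dots,\phi^{(4)}(v_0)$. If $1/\phi$ is affine near $v_0$ with slope $\alpha$, then $q=-\alpha^2(1-p^2)/p^5$.*

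*Proof.* *Step 1: leaving out one observation.* In this proof, sums and local averages run over $i\ge2$, and $\mathcal E'$ denotes the corresponding version of $\mathcal E$. Write $O_*(\varepsilon)$ for a variable whose product with $1_{\mathcal E'}$ is $O(\varepsilon)$ in every $L^q$, and write $\mathbb E'$ for expectation restricted to $\mathcal E'$.

Let $W$ be the weight of the first unit when $T_1=1$ and $X_1=y$. The weights are bounded on both $\mathcal E$ and $\mathcal E'$, so

$$
M(y)=\{\mathbb E'W-w(y)\}/\kappa(y)+O(N^{-10}).\tag{7}
$$

Let $\lambda_0+\theta$ be the solution without the first unit. Let $\phi_i'$ and $\phi_i''$ denote derivatives at $(\lambda_0+\theta)^Tu(X_i)$, and put $A=-n^{-1}\sum_iT_i\phi_i'u(X_i)u(X_i)^T$. Restoring the first unit changes the solution by some $\gamma=O(1/n)$. Taylor's formula gives

$$
A\gamma=\frac{W-1}{n}u(y)+\frac1{2n}\sum_iT_i\phi_i''\{\gamma^Tu(X_i)\}^2u(X_i)+O(n^{-3}).
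$$

Substituting this identity into itself once, we obtain

$$
W=\phi\{v_0(y)+\xi+(W-1)z+(W-1)^2\Gamma/n^2+O(n^{-3})\},\tag{8}
$$

where

$$
\xi=(\lambda_0+\theta)^Tu(y)-v_0(y),\quad z=\frac{u(y)^TA^{-1}u(y)}{n},\quad \Gamma=\frac1{2n}\sum_iT_i\phi_i''\{u(X_i)^TA^{-1}u(y)\}^3 .
$$

By (4), $\Gamma$ is a cubic form in $u(y)$ with bounded coefficients. By Lemma 1, $\theta$ and $\xi$ are $O_*(n^{-1/2}+\delta)$. Also $0\le z=O(1/n)$.

Let $\Psi(\xi,z)$ be the smooth solution, near the origin, of

$$
\Psi=\phi\{v_0(y)+\xi+(\Psi-1)z\},
$$

and let $\Psi_{ij}$ be its Taylor coefficient of $\xi^iz^j$. Then

$$
\Psi_{10}=-\kappa,\qquad \Psi_{20}=\phi''(v_0)/2,\qquad \Psi_{01}=-\kappa(w-1),
$$

and (8) yields

$$
W-w=\sum_{1\le i+2j\le4}\Psi_{ij}\xi^iz^j-\frac{\kappa(w-1)^2\Gamma}{n^2}+O_*\{(n^{-1/2}+\delta)^5\}.\tag{9}
$$

*Step 2: moments.* Let $D$ be the matrix of local averages of $T\kappa uu^T$, and put

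$$
\Theta(\theta)=h^{-r}\int\pi\,\phi''(v_0)(\theta^Tu)\,uu^Tf .
$$

Expanding the estimating equation for $\theta$ gives

$$
0=Z-(G+D)\theta+\tfrac12\Theta(\theta)\theta+O_*(n^{-3/2}+\delta).
$$

With $\theta_*=G^{-1}Z$, it follows from (4) that

$$
\theta=\theta_*+G^{-1}\{\tfrac12\Theta(\theta_*)-D\}\theta_*+O_*(n^{-3/2}+\delta),
$$

$$
A^{-1}=G^{-1}-G^{-1}\{D-\Theta(\theta_*)\}G^{-1}+O_*(n^{-1}+\delta).
$$

The explicit random terms are linear or quadratic forms in local averages, with absolutely summable coefficients. Their moments can therefore be computed from the facts in Section A.2. Removing the restriction to $\mathcal E'$ costs $O(N^{-5})$, by the Cauchy–Schwarz inequality.

Put $\varepsilon_N=n^{-2}+\delta(n^{-1/2}+\delta)$ and $H=h^{-r}\int(w-1)uu^Tf$. Since $\mathbb E[(T/\pi-1)^2\mid X]=w-1$, we find

$$
\begin{aligned}
\mathbb E'\theta\theta^T&=n^{-1}G^{-1}HG^{-1}+O(\varepsilon_N), &\quad n^{-1}\mathbb E'A^{-1}&=n^{-1}G^{-1}+O(\varepsilon_N),\\
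\mathbb E'\theta_i\theta_j\theta_l&=O(\varepsilon_N), & n^{-1}\mathbb E'\theta_iA^{-1}&=O(\varepsilon_N).
\end{aligned}\tag{10}
$$

*Step 3: part (a).* Insert (9) into (7). The term $(i,j)=(1,0)$ contributes $v_0$ plus an element of $V$. By (10), the terms $(2,0)$ and $(0,1)$ contribute

$$
\frac1n\left\{\frac{\phi''(v_0)}{2\kappa}\,h^{-r}\int k(x,y)^2\{w(x)-1\}f(x)\,dx-(w-1)\ell\right\}+O(\varepsilon_N).
$$

We have $(w-1)f=a\omega$ and $\phi''(v_0)/(2\kappa)=(1+c)\kappa/w$. By (5), the expression in braces is therefore $\Lambda$. All remaining terms are $O(\varepsilon_N)$. Applying $I-\Pi$ and using (6) proves (a).

*Step 4: part (b).* Now $\delta=0$, $\xi=\theta^Tu(y)$, and $a$, $\kappa$ and the $\Psi_{ij}$ are constants. By (10), the error in the terms $(2,0)$ and $(0,1)$ is $n^{-2}$ times a quadratic form in $u(y)$ with bounded coefficients. Likewise, the terms $(3,0)$ and $(1,1)$ and the term in $\Gamma$ contribute $n^{-2}$ times cubic forms with bounded coefficients.

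The sum $\theta_*^Tu(y)$ has variance $a\ell/n+O(n^{-2})$ and fourth cumulant $O(n^{-3})$. Hence

$$
n^2\mathbb E'\xi^4=3a^2\ell^2+o(1),\qquad n^2\mathbb E'\xi^2z=a\ell^2+o(1),\qquad n^2\mathbb E'z^2=\ell^2+o(1).
$$

Apply $I-\Pi$ again. This adds to $R$ only a linear form with bounded coefficients, and gives the expansion with

$$
q=3a^2\Psi_{40}+a\Psi_{21}+\Psi_{02}.
$$

Finally, suppose that $1/\phi$ is affine with slope $\alpha$. Then $a=(1-p)/\alpha$. With $x=p+\alpha\xi$, the equation for $\Psi$ reads $x\Psi=1+\alpha z\Psi(1-\Psi)$, so

$$
\Psi=x^{-1}+\alpha z(x^{-2}-x^{-3})+\alpha^2z^2(1-x)(2-x)x^{-5}+O(z^3).
$$

Thus $\Psi_{40}=\alpha^4/p^5$, $\Psi_{21}=\alpha^3(3p-6)/p^5$ and $\Psi_{02}=\alpha^2(1-p)(2-p)/p^5$. Therefore

$$
q=\frac{\alpha^2(1-p)}{p^5}\{3(1-p)+(3p-6)+(2-p)\}=-\frac{\alpha^2(1-p^2)}{p^5}.\qquad∎
$$

### A.4. Proof of Theorem 1

Define $B_N(P)$ as $\mathbb E[U1_{\mathcal E}]$ minus its analogue for the controls. On $\mathcal E$,

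$$
\mathbb P_N[T\hat wY]=\mathbb P_N\Big[m+\frac{T(Y-m)}{\pi}\Big]+U+\mathbb P_N[T(\hat w-w)(Y-m)].
$$

Condition on all treatments and covariates. By Lemma 1, the last term has second moment $O\{(n^{-1}+\delta^2)/N\}=o(1/N)$ on $\mathcal E$.

By (2) and Assumption 3(c), we may replace $m$ in $U$ by a function bounded by $O(h^t)$. Consider two samples in $\mathcal E$ that differ in one observation. By Lemma 1 and the bound on cell counts, the absolute differences between their weights sum to $O(1)$. Hence their values of $U$ differ by $O(h^t/N)$. The Efron–Stein inequality now gives

$$
\operatorname{Var}(U1_{\mathcal E})=O(h^{2t}/N)+O\{Nh^{2t}\,\mathbb P(\mathcal E^c)\}=o(1/N).
$$

This proves (a).

For (b), note that $|a(x)-a(y)|\le C|x-y|^{\min(s,1)}$. Equations (3) and (5) then give

$$
\|\Lambda\|_\infty/n=O\{(\bar c+h^{\min(s,1)})/n\}=O(\Delta_N)+o(h^s).\tag{11}
$$

Lemma 2(a) yields $\|M\|_\infty=O(h^s+\Delta_N)$. By (6), $\int Mm\,\omega=\int M(m-v)\,\omega$ for every $v\in V$, and Assumption 3(c) completes the proof. ∎

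## B. Proof of the lower bound

### B.1. A local basis cannot absorb the leverage

Fix a cell and identify it with the unit cube by translation and scaling. Let $b$ be the vector of functions active on the cell, and let $\tilde x_1$ be the first local coordinate. For a bounded function $F$ on the cube, put

$$
\|F\|_*=\sup\Big\{\int F\psi:\ \psi\in C_c^\infty((0,1)^r),\ \|\psi\|_t\le1\Big\}.
$$

Then $\|F\|_*\le\|F\|_\infty$, and a continuous $F$ with $\|F\|_*=0$ is zero.

For a weight $g$ on the covariate space, let $\ell_g$ be the leverage function with $g$ in place of $\omega$. Define

$$
\Phi_1=\ell_g,\qquad \Phi_2=\tilde x_1\ell_g,\qquad \Phi_3=\ell_g^2 .
$$

Let $\mathcal R_j$ be the set of polynomials in $b$ of degree at most $j$ whose coefficients are bounded by a constant $C_1$.

Lemma 3. *For each $j\in\{1,2,3\}$ and each $C_1$ there is $c_1>0$ with the following properties.*

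*(a) For every $N$ there is a function $g$ with $|g-1|\le1/10$ such that the average over cells of $\min_{R\in\mathcal R_j}\|(\Phi_j+R)g\|_*$ is at least $c_1$.*

*(b) Under the additional hypothesis of Theorem 2, $\min_{R\in\mathcal R_j}\|\Phi_j+R\|_*\ge c_1$ on every cell, for all weights $g$ lying between two given positive constants.*

*Proof.* Take the Schur complement of the inactive block of the Gram matrix. On the cell this gives

$$
\ell_g=b^T\Big(S+\int bb^Tg\Big)^{-1}b,
$$

where $S$ is positive semidefinite and depends only on the values of $g$ outside the cell. By Assumption 3, $S\preceq CI$ and $S+\int bb^T\succeq I/C$.

The functions $1$ and $\tilde x_1$, extended to the covariate space, belong to $V$. Their basis coefficients are obtained by applying the inverse Gram matrix to their moments. By (4), the coefficients of the active functions are bounded.

Consider the set of all pairs $(b,S)$ that obey these bounds and the bounds in Assumption 3(a). For each of the finitely many possible lengths of $b$, this set is compact, by the Arzelà–Ascoli theorem.

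For (a), put $g=1+b^T\Xi b$ on each cell. The matrices $\Xi$ are independent across cells and uniform on a ball of symmetric matrices, small enough that $|g-1|\le1/10$. Given the matrices of the other cells, the expectation of $\min_R\|(\Phi_j+R)g\|_*$ is a continuous function of $(b,S)$. It suffices to show that this function is positive on the compact set. It is then bounded below, and some realization of $g$ has the required average.

Suppose that it vanishes at some $(b,S)$. Let $\mathcal U^j$ be the space of all polynomials in $b$ of degree at most $j$, regarded as functions on the cube. Since $1$ is in the span of $b$, the functions $b^T\Xi b$ fill a neighbourhood of zero in $\mathcal U^2$. By continuity, $\Phi_j\in\mathcal U^j$ whenever $g=1+\chi$ with $\chi$ in this neighbourhood.

Put $E=(S+\int bb^T)^{-1}$. The map $\chi\mapsto\ell_{1+\chi}$ takes this neighbourhood into $\mathcal U^2$. Its derivative at zero is $L\chi=-b^TE(\int bb^T\chi)Eb$, and

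$$
-\int\chi\,L\chi=\Big\|E^{1/2}\Big(\int bb^T\chi\Big)E^{1/2}\Big\|_{\rm Frobenius}^2 .
$$

The right side vanishes only if $\chi$ is orthogonal to $\mathcal U^2$, that is, only if $\chi=0$. Hence $L$ is invertible on $\mathcal U^2$. By the inverse function theorem, the functions $\ell_g$ fill an open subset of $\mathcal U^2$.

For $j=1$ this gives $\mathcal U^2\subset\mathcal U^1$. For $j=2$ it gives $\tilde x_1\mathcal U^2\subset\mathcal U^2$. For $j=3$ it gives $\mathcal U^4\subset\mathcal U^3$, by polarization. Since $\tilde x_1\in\mathcal U^1$, in every case $\tilde x_1\mathcal U^j\subset\mathcal U^j$. The finite-dimensional space $\mathcal U^j$ would then contain every power of $\tilde x_1$, which is impossible.

For (b), write $\ell_g=b^TEb$ with $I/C\preceq E\preceq CI$. As above, $\tilde x_1^d$ is a combination of $b$ with bounded coefficients, and the admissible pairs $(b,E)$ form a compact set. For each pair, $\ell_g$ has degree exactly $2d$ in $\tilde x_1$, because $E$ is positive definite. Thus $\Phi_1,\Phi_2,\Phi_3$ have degrees $2d$, $2d+1$ and $4d$ in $\tilde x_1$, whereas members of $\mathcal R_j$ have degree at most $jd$. Hence $\Phi_j+R\ne0$, and compactness gives the claim. ∎

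### B.2. Proof of Theorem 2

Take $m_0=0$, so that $B_N=\int Mm\,\omega$, and write $\bar B_N=\sup_P|B_N(P)|$. We prove that, for some positive constants and all large $N$,

$$
\bar B_N\ge c_2h^{s+t}-Ch^t\Delta_N\qquad\text{and}\qquad \bar B_N\ge c_3h^t\Delta_N.\tag{12}
$$

Together these inequalities imply the theorem.

*The first inequality.* Fix more than $C_0$ smooth bumps with disjoint supports inside the unit cube. On each cell, choose a combination of them that has unit $L^2$ norm in local coordinates and is orthogonal to every active function. Joining these combinations gives a function $\psi$ that is orthogonal to $V$ for Lebesgue measure and satisfies

$$
\textstyle\int\psi^2=1,\qquad \|\psi\|_\infty+\|h^s\psi\|_s+\|h^t\psi\|_t=O(1).
$$

Take $f=1$, $v_0=\phi^{-1}(2)+\epsilon h^s\psi$ and $m=\epsilon h^t\psi$. For a small constant $\epsilon$ this defines a law in $\mathcal P$. Lemma 2(a) and (11) give

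$$
B_N=\epsilon^2h^{s+t}\int\{(I-\Pi)\psi\}^2\omega+O(h^t\Delta_N)+o(h^{s+t}).
$$

The integral is at least $\inf\omega$, which proves the first inequality.

*The second inequality.* It suffices to show that every subsequence has a further subsequence along which $\bar B_N/(h^t\Delta_N)$ is bounded away from zero. By Assumption 2, we may suppose that $\phi$ converges on $J$ together with all its derivatives. We may also suppose that one of the following holds:

1. $\bar c/(h+n^{-1})\to\infty$, so that $\Delta_N\asymp\bar c/n$;
2. $\bar c=O(h)$ and $nh\to\infty$, so that $\Delta_N\asymp h/n$;
3. $\bar c=O(1/n)$ and $h=O(1/n)$, so that $\Delta_N\asymp n^{-2}$.

In cases 2 and 3, the limit of $1/\phi$ is affine on the relevant range, with some slope $\alpha>0$.

In case $j$ we choose $\pi$ so that $v_0\in V$, and hence $\delta=0$. We claim that on each cell, uniformly in $f$,

$$
M=\Delta_N\{\sigma(\Phi_j+R)+o(1)\},\qquad R\in\mathcal R_j.\tag{13}
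$$

Here $\Phi_j$ is formed from $\ell=\ell_\omega$, and $\sigma$ is constant on the cell with $|\sigma|$ between positive constants. The bound $C_1$ does not depend on $f$.

*Case 1.* Take $\pi\equiv p$ with $|c(p)|=\bar c$. Then $\Lambda=c(p)(w-1)\ell$ and $n^{-2}=o(\bar c/n)$. Lemma 2(a) gives (13) with $R=-\Pi\ell$.

*Case 2.* Take $v_0(x)=\phi^{-1}(2)+\epsilon x_1$ for a small constant $\epsilon$. The function $a$ depends only on $x_1$. In the limit $a=(1-\pi)/\alpha$, so $\partial a/\partial x_1\to-\epsilon$ uniformly. If $y_0$ is the lower corner of the cell, then

$$
a(y)-a(y_0)=-\epsilon h\tilde x_1+o(h).
$$

By (5), the normalized integral in (3) therefore equals

$$
\epsilon h\tilde x_1\ell(y)+h^{-r}\int k(x,y)^2\{a(x)-a(y_0)\}\,\omega(x)\,dx+o(h).
$$

By (4), the middle term is a quadratic form in $b$ with coefficients $O(h)$. The factor $(1+c)\kappa/w$ in (3) lies between positive constants and varies by $O(h)$ on the cell.

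The factor $c(\pi(y))\{w(y)-1\}$ in the first term of (3) is $O(h)$, and its gradient tends to zero. It is thus constant on the cell up to $o(h)$. Hence that term is also a quadratic form with coefficients $O(h)$, up to $o(h)$. Finally, $\Pi\Lambda$ has coefficients $O(h)$, and $n^{-2}=o(h/n)$. Lemma 2(a) gives (13).

*Case 3.* Take $\pi\equiv1/2$. Then $n^{-1}(I-\Pi)\Lambda$ is a polynomial of degree at most two in $b$, with coefficients $O(\bar c/n)=O(n^{-2})$. Also $q\to-24\alpha^2\ne0$. Lemma 2(b) gives (13).

It remains to choose $f$ and $m$. Take $g$ from Lemma 3(a), and let $f$ be the density proportional to $g/(\pi\kappa)$. It lies in $[1/2,2]$ when $\epsilon$ is small. The ratio $\omega/g$ is a constant with bounds that do not depend on $g$, and so is $\ell_\omega/\ell_g$. Hence (13) also holds with $\Phi_j$ formed from $\ell_g$, provided that $C_1$ is enlarged before the lemma is applied. The average over cells of $\|M\omega\|_*$ is therefore at least a constant multiple of $\Delta_N$.

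On each cell choose a test function that attains at least half of $\|M\omega\|_*$. Let $m$ be $h^t/2$ times the function obtained by joining these test functions. Then $\|m\|_t\le1$, and $\int Mm\,\omega$ is at least a constant multiple of $h^t\Delta_N$. This proves (12).

Under the additional hypothesis, take $f\equiv1$ instead. Then $\omega=\pi\kappa$ is constant on each cell up to $O(h)$, and Lemma 3(b) replaces Lemma 3(a). ∎

### B.3. Proof of Corollary 3

The inequalities $h^s\ge1/n$, $h^s\ge h/n$ and $h^s\ge n^{-2}$ are equivalent to $h\ge N^{-1/(r+e')}$ with $e'=s$, $s-1$ and $s/2$ respectively. Put $h_*=N^{-1/(r+e)}$, which satisfies Assumption 4 because $e>0$. For $h\asymp h_*$ we have $\Delta_N=O(h^s)$, so Theorem 1 bounds the bias by $O(h_*^{s+t})$. This proves (a) and the attainment in (b).

Suppose now that $2(s+t)\le r+e$. If $h\ge h_*$, then $h^{s+t}\ge h_*^{s+t}$. If $h<h_*$, consider the term

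$$
h^{t-r}/N,\qquad h^{t+1-r}/N\qquad\text{or}\qquad h^{t-2r}/N^2,
$$

according as $e=s$, $s-1$ or $s/2$. This term equals $h_*^{s+t}$ at $h=h_*$. Its exponent of $h$ is negative, because $2(s+t)\le r+e$. It therefore exceeds $h_*^{s+t}$.

In both cases Theorem 2 shows that $\bar B_N$ is at least of order $h_*^{s+t}\ge N^{-1/2}$. By Theorem 1(a), the estimator is not uniformly efficient. The terms $h/n$ and $n^{-2}$ appear in $\Delta_N$ whatever the value of $\bar c$, which gives the final assertion. ∎
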